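# Safe Learning from a Mentor Who Flips Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that can ask a deterministic mentor for help can obtain sublinear regret with sublinear queries in Markov decision processes (MDPs) with irreversible dynamics (Plaut et al., 2026). We ask what happens when the mentor randomizes. The known proof strategy then fails, because estimation errors occur on every time step. We show that an MDP with $\sigma$-smooth transitions can barely amplify such errors. For fixed $\sigma$ and horizon $T$, a relative error in the action probabilities is amplified by a factor of $O(\sigma^{-1}\log T/\log\log T)$, with no mixing or recoverability assumption, and this factor is sharp. As a result, we determine up to constants how many queries are needed to nearly match a mentor who flips a coin of unknown bias. We also obtain sublinear regret and queries, under local generalization, for every class of randomizing mentors with finite pseudo-dimension whose nonzero action probabilities are bounded below. Neither smoothness nor that lower bound can be dropped.

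## 1. Introduction

Some errors made by an AI system cannot be undone, so the system cannot be left to learn by trial and error. Plaut, Liévano-Karim, Zhu, and Russell (2026) showed that supervision offers a way out. Their agent consults a mentor on a vanishing fraction of time steps, is never reset, and still earns nearly the mentor's reward.

Their mentor always gives the same answer in the same state. Human supervisors do not, and neither do most trained policies. Nor can the agent treat this variability as noise and copy the most common answer. A supervisor who opens a valve 60% of the time may be keeping a tank at a safe level, while opening it every time would flood the plant. The agent has to reproduce the mentor's frequencies.

This creates a new difficulty. A deterministic mentor can be copied exactly on most time steps, but a frequency learned from samples is slightly wrong on all of them. An irreversible environment may add these errors up until they decide the outcome. Can an agent safely become independent of a mentor who randomizes?

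### 1.1 Our Model

We use the MDP model of Plaut et al. with one change: the mentor's policy specifies a distribution over actions, and each query returns a fresh sample from it. Regret compares the agent's total reward with what the mentor would earn on its own trajectory. We want both the regret and the number of queries to be $o(T)$, uniformly over the admissible MDPs and mentors.

### 1.2 Our Contribution

Plaut et al. cover two regimes: arbitrary dynamics with finite Littlestone dimension, and smooth dynamics with finite VC dimension. We show that randomization destroys the first guarantee, while the second survives for a new reason.

*An obstacle.* Their proof goes through subconstant regret in a model of avoiding catastrophe. With a randomizing mentor and $o(T)$ queries, that regret is $\Omega(\sqrt T)$, even under smoothness (Proposition 1).

*A new reduction.* In a $\sigma$-smooth MDP, a relative error of $u$ on every time step causes regret $O(uBT)$, where $B$ is about $\sigma^{-1}\log T/\log\log T$ (Theorem 3). Adding up the errors step by step would give $uT^2$.

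*A sharp query bound.* Nearly matching a coin of unknown bias in $[1/3,2/3]$ takes $\Theta(\min\{T,B^2\})$ queries (Theorem 4). Without smoothness, it takes $\Theta(T)$.

*No-regret algorithms.* For linear mentors with action probabilities bounded below, we obtain $\tilde O(T^{2/3})$ regret and queries without any metric on states (Theorem 5). For general classes we prove the following.

**Theorem 6 (Informal).** *Suppose that the MDP is smooth, local generalization holds, the policy class has finite pseudo-dimension, and nonzero action probabilities are bounded below. Then on a bounded state space, some algorithm has $o(T)$ regret and makes $o(T)$ queries.*

**An agent that cannot copy its mentor exactly can still be nearly as safe, because a smooth environment retains too little information to punish the difference.**

## 2. Prior Work

We group earlier work by how it controls the long-term effect of imitation errors.

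### 2.1 External Help Without Resets

Plaut et al. (2025, 2026) treat deterministic mentors. Kosoy (2019) allows a randomizing advisor, with finitely many states and hypotheses. Ebtekar and Cohen (2026) allow very general environments and mentors, but measure the mentor's value from the agent's own history, so past damage does not count as regret.

The closest work on randomizing mentors is by Cohen, Hutter, and Nanda (2022), who imitate a demonstrator from a countable class in an arbitrary environment. Their bound on the KL divergence between trajectories grows as $T^{2/3}$. This keeps extremely unlikely events unlikely, but does not give sublinear regret in our sense. Their toy example already features an environment that tests the imitator's action frequencies.

### 2.2 Resets or Recoverability

Episodic imitation learning uses many trajectories. Foster et al. (2024) handle stochastic experts by matching trajectory distributions, and Ross et al. (2011) benefit when no single action loses much value. In our setting the agent has one trajectory, and one action can lose everything.

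### 2.3 Sensitivity of Chains and Automata

In an irreducible $N$-state Markov chain, small relative errors of $u$ in the transitions change the stationary distribution by $O(Nu)$ (O'Cinneide, 1993; see also Solan and Vieille, 2003). Theorem 3 is a counterpart for infinite state spaces, finite horizons, and history-dependent errors, without irreducibility.

Detecting a coin's bias with little memory is a classical problem (Hellman and Cover, 1970; Brody and Verbin, 2010). Our lower bound adapts the counters and run tests of that literature to smooth transitions. Our potential function is in the spirit of the weight lemma of Braverman et al. (2014) for regular branching programs. To our knowledge, neither the upper bound for smooth kernels nor its sharp order was known.

## 3. Preliminaries

### 3.1 States, Actions, and Queries

Let $\mathcal S$ be a Borel state space, and assume all functions are measurable. The actions are $0$ and $1$, as in the final algorithm of Plaut et al. An MDP consists of an initial distribution, a transition kernel $P(s,a)$, and rewards $r(s,a)\in[0,1]$.

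A policy $\pi:\mathcal S\to[0,1]$ gives the probability of action 1. A *coin* is a constant policy. For $p\in[0,1]$, write $P(s,p)=(1-p)P(s,0)+pP(s,1)$, and extend reward functions in the same way.

The mentor's policy $\pi^m$ lies in a known class $\Pi$, and the horizon $T\ge2$ is known. On time step $t$:

1. The agent sees $s_t$ and chooses $q_t\in\{0,1\}$.
2. If $q_t=1$, it sees a fresh answer $y_t\sim\mathrm{Bernoulli}(\pi_t)$, where $\pi_t=\pi^m(s_t)$.
3. It chooses $a_t$, and $s_{t+1}\sim P(s_t,a_t)$.

Rewards are not observed. Let $\mathcal F_t$ contain everything up to and including $q_t$, and let $p_t=\Pr[a_t=1\mid\mathcal F_t]$. Our algorithms always copy the answer when they query, so $p_t=\pi_t$ on those steps.

### 3.2 Objectives

Let $s^m_1,\dots,s^m_T$ be the states visited when the mentor acts throughout. The regret and the expected number of queries are
$$
\mathrm{Reg}=\mathbb E\sum_{t=1}^T r(s_t^m,\pi^m(s_t^m))-\mathbb E\sum_{t=1}^T r(s_t,a_t),
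\qquad Q=\mathbb E\sum_{t=1}^T q_t .
$$

### 3.3 Further Technical Definitions

Fix a known probability measure $\beta$ on $\mathcal S$. An MDP is *$\sigma$-smooth* if its initial distribution and every $P(s,a)$ are at most $\beta/\sigma$. Every MDP counts as 0-smooth.

For $\mathcal S\subseteq\mathbb R^n$, *$L$-local generalization* means that
$$
\|P(s,\pi^m(s))-P(s,\pi^m(s'))\|_{TV}\le L\|s-s'\|\quad\text{for all }s,s'.
$$
Coins satisfy this with $L=0$ in every MDP.

For $\gamma\in(0,1/2]$, a policy is *$\gamma$-separated* if its values lie in $I_\gamma=\{0\}\cup[\gamma,1-\gamma]\cup\{1\}$. Deterministic policies are $\gamma$-separated for every $\gamma$, and for them pseudo-dimension equals VC dimension.

Finally, define the *amplification factor*
$$
B=\frac1\sigma\cdot\frac{\ln(16+\sigma^2T)}{\ln\ln(16+\sigma^2T)},
$$
with $B=\infty$ if $\sigma=0$. It is nondecreasing in $T$. The letters $c,C$ denote positive absolute constants whose values may change.

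## 4. Two Obstacles

In the avoiding-catastrophe model of Plaut et al., an adversary picks each state from the history of states, actions, and answers. For fixed unknown functions $\mu_t:\mathcal S\times\{0,1\}\to[0,1]$, the regret is
$$
\mathrm{Reg}^+_{\rm AC}=\mathbb E\sum_t\big(\mu_t(s_t,\pi_t)-\mu_t(s_t,a_t)\big).
$$
Their reduction from MDPs needs this quantity to tend to zero.

**Proposition 1.** *Let $\mathcal S=\{0,1\}$ with $\beta$ uniform, so that every adversary is $\frac12$-smooth. Suppose an algorithm always has $Q\le k$, where $1\le k\le T/2$. Then $\mathrm{Reg}^+_{\rm AC}\ge T/(40\sqrt k)$ for some adversary, some $\mu_1,\dots,\mu_T$, and some coin in $[1/3,2/3]$.*

The second obstacle explains why we assume separation. A mentor may depend on an action too rare for the agent to observe.

**Proposition 2.** *For $T\ge10$, there are two $\frac12$-smooth instances, each with two states and a coin mentor, such that every algorithm with $Q\le T/100$ on both has $\mathrm{Reg}\ge T/5$ on one.*

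Both proofs are in Appendix A.

## 5. Reduction: Sublinear Regret in Smooth MDPs → Small Relative Error

### 5.1 The Reduction

Say that $\bar p\in[0,1]$ is *$u$-close to $p$* if $|\bar p-p|\le u\min(p,1-p)$. We split the agent's error using an intermediate probability $\bar p_t$. The step from $p_t$ to $\bar p_t$ is a small relative error. The step from $\bar p_t$ to $\pi_t$ is measured by its effect on the transition. The agent does not need to know $\bar p_t$.

**Theorem 3 (Reduction).** *Run any algorithm, with any mentor, in a $\sigma$-smooth MDP with $\sigma>0$. Let $u\ge0$, and let each $\bar p_t$ be $\mathcal F_t$-measurable and $u$-close to $p_t$. Put $e_t=\|P(s_t,\bar p_t)-P(s_t,\pi_t)\|_{TV}$. Then*
$$
\mathrm{Reg}\le CuBT+2T\,\mathbb E\sum_{t=1}^T e_t+\mathbb E\sum_{t=1}^T|p_t-\pi_t|.
$$
*The initial distribution need not be smooth.*

The last two terms correspond to the state-based and action-based regret of Plaut et al. The first term is new. It lets the agent be wrong on every time step.

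### 5.2 Key Proof Idea

Let $D_t$ be the conditional mean absolute deviation of the mentor's value at the next state. A relative error of $u$ loses at most $uD_t$ in value, so the task is to bound $\sum_t\mathbb ED_t$. Boundedness alone is not enough: the expected absolute increments of a $T$-step martingale in $[0,T]$ can sum to order $T^{3/2}$ (Mertens and Zamir, 1977).

Smoothness means that all possible distributions of the next value are dominated by a single measure $\nu$. From $\nu$ we build a convex potential, with slope $O(B)$, whose Jensen gap pays for $D_t$. Because the MDP does not change over time, $\nu$ shifts by at most 1 per step. The potential therefore drifts by only $O(B)$ per step, and the mentor's own trajectory satisfies $\sum_t\mathbb ED_t=O(BT)$. Appendix B carries out this argument along the agent's trajectory.

## 6. Applying the Reduction

### 6.1 Coins

**Theorem 4 (Query complexity of a coin).** *Let $\Pi$ consist of the coins in $[1/3,2/3]$.*

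1. *For each integer $1\le k\le T$, an algorithm with $k$ queries has $\mathrm{Reg}\le CBT/\sqrt k$ in every $\sigma$-smooth MDP.*
2. *Let $0\le\sigma\le1/72$, $T\ge7200$, and $\mathcal S=[0,1]$ with $\beta$ uniform. There are two $\sigma$-smooth instances with the same transition kernel such that every algorithm with $Q\le c\min\{T,B^2\}$ on both has $\mathrm{Reg}>0.4T$ on one.*

Always querying has zero regret. So in the setting of part 2, for any fixed $\delta\in(0,0.4]$, the number of queries needed to guarantee regret at most $\delta T$ is
$$
\Theta\big(\min\{T,B^2\}\big).
$$
For fixed $\sigma>0$, this has order $(\sigma^{-1}\log T/\log\log T)^2$. It follows that the factor $B$ in Theorem 3 is optimal in this range whenever $B\le\sqrt T$.

For $\sigma=0$, the lower bound is linear although it uses only two policies. The guarantee of Plaut et al. for finite Littlestone dimension therefore has no counterpart here.

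### 6.2 Linear Mentors

**Theorem 5.** *Let $\pi^m(s)=\langle w,\phi(s)\rangle\in[\gamma,1-\gamma]$, where $\phi:\mathcal S\to\mathbb R^d$ is known and $\|w\|,\|\phi(s)\|\le1$. For every $\zeta\in(0,1]$, some algorithm satisfies*
$$
\mathrm{Reg}=O(\zeta BT/\gamma+1),\qquad Q=O(d^2\zeta^{-2}\log^2T)
$$
*in every $\sigma$-smooth MDP with $\sigma>0$.*

Taking $\zeta=T^{-1/3}$ makes both bounds $\tilde O(T^{2/3})$. Taking $\zeta=1/\ln T$ gives $o(T)$ regret with $O(d^2\log^4T)$ queries. Local generalization is not needed. Theorems 4 and 5 are proved in Appendix C.

### 6.3 General Policy Classes

For a general class, the agent cannot know when its forecast is accurate. Plaut et al. deal with this by taking an action only if the mentor has taken it nearby. We keep their structure, including random queries in the style of Cesa-Bianchi et al. (2005). However, a single answer no longer verifies anything. Our agent uses a probability only after a batch of nearby answers has confirmed it.

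**Algorithm 1.** Given $\zeta$, set
$$
\varepsilon=T^{-1/(n+1)},\qquad \lambda=\varepsilon/\zeta^3,\qquad m=\lceil2\zeta^{-2}\ln T\rceil .
$$
Let $\tilde\Pi$ be a smallest $1/T$-cover of $\Pi$ in $L^1(\beta)$ by policies, and give each member weight 1. Let $G\subseteq I_\gamma$ be a $\zeta$-net of $I_\gamma$ containing 0 and 1, with $|G|\le3+1/\zeta$. Partition $\mathbb R^n$ into cubes of diameter $\varepsilon$. A *bucket* is a pair consisting of a cube and a point of $G$. Each bucket starts uncertified, with an empty batch. On time step $t$:

1. Let $f_t$ be the weighted average of $\pi(s_t)$ over $\pi\in\tilde\Pi$, and let $g_t$ be a nearest point of $G$. The current bucket consists of $g_t$ and the cube containing $s_t$.
2. Draw $\xi_t\sim\mathrm{Bernoulli}(\lambda)$. If $\xi_t=1$ or the bucket is uncertified, query and copy the answer. Otherwise play $a_t\sim\mathrm{Bernoulli}(g_t)$.
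3. If $\xi_t=1$, multiply the weight of each $\pi$ by $\exp(-(\pi(s_t)-y_t)^2/2)$.
4. If the bucket is uncertified, add step $t$ to its batch. When the batch reaches size $m$, certify the bucket if the mean answer is within $5\zeta$ of $g_t$. If it is not, discard the batch and start a new one.

**Theorem 6 (No-regret guarantee for randomizing mentors).** *Let $\Pi$ be a class of $\gamma$-separated policies on $\mathcal S\subseteq\mathbb R^n$ with pseudo-dimension $d$, and let $T^{-1/(3n+3)}\le\zeta<\gamma/6$. In every $\sigma$-smooth MDP with $\sigma>0$ and $L$-local generalization, Algorithm 1 satisfies*
$$
\mathrm{Reg}=O\Big(\zeta T\big[B/\gamma+(L+1)(d\log T+\sigma^{-1})\big]\Big),
$$
$$
Q=O\Big(T^{\frac n{n+1}}\big[\zeta^{-3}(1+\mathbb E\,\mathrm{diam}(\boldsymbol s)^n)\log T+d\log T+\sigma^{-1}\big]\Big).
$$
*Here $\boldsymbol s=\{s_1,\dots,s_T\}$, and the hidden constants depend only on $n$.*

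On a bounded state space, $\zeta=T^{-1/(4n+4)}$ makes both bounds $\tilde O(T^{\frac{4n+3}{4n+4}})$. Alternatively, $\zeta=1/\ln^2T$ gives $o(T)$ regret with $\tilde O(T^{\frac n{n+1}})$ queries. The proof is in Appendix D.

## 7. Conclusion

For deterministic mentors, smoothness makes the mentor easier to predict. For randomizing mentors it has a second role: it limits how far the environment can amplify prediction errors. We determined that limit and used it to obtain no-regret guarantees in a setting where subconstant avoiding-catastrophe regret is impossible.

Several limitations remain. Theorem 4 is sharp in $T$ and $\sigma$ at fixed accuracy, but does not settle the dependence on the accuracy. We do not claim that the rates in Theorems 5 and 6 are optimal. For deterministic mentors, the exponent $\frac{2n+1}{2n+2}$ of Plaut et al. is better than our balanced exponent. Algorithm 1 also shares their reliance on a large cover and a known metric.

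## Appendix A. Obstacle Proofs

**Lemma 7.** *Suppose two runs differ only in that the answers come from the coin $(1+\theta)/2$ in one and $(1-\theta)/2$ in the other, where $0\le\theta\le1/3$. If $Q\le k$ in the first run, then the laws of the two histories are within total variation distance $\theta\sqrt{3k/2}$.*

*Proof.* By the chain rule, the KL divergence is at most $k\theta\ln\frac{1+\theta}{1-\theta}\le3k\theta^2$. Apply Pinsker's inequality. ∎

**Proof of Proposition 1.** Let $\theta=1/(5\sqrt k)$ and $\pi_\pm=(1\pm\theta)/2$. Given the history before step $t$, suppose $s_t$ were uniform. Let $\lambda_t$ be the resulting query probability, and let $p_t^\pm$ be the resulting probability of action 1 under mentor $\pi_\pm$. As functions of the history, these satisfy $|p_t^+-p_t^-|\le\theta\lambda_t$. Hence
$$
|\pi_+-p_t^+|+|\pi_--p_t^-|\ge\theta(1-\lambda_t).\tag{1}
$$

Draw $z\in\{0,1\}^T$ uniformly and set $\mu_t(s,a)=\mathbf 1(a=s\oplus z_t)$. Under mentor $\pi_\pm$, the adversary plays $s_t=z_t\oplus\mathbf 1(p_t^\pm<\pi_\pm)$. Averaged over $z$, each state is uniform and independent of the past, and the regret is $\mathbb E\sum_t|\pi_\pm-p_t^\pm|$.

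By Lemma 7, the minimum of the two averaged history laws has mass at least $3/4$. Sum (1) over $t$ and integrate against this minimum. The two regrets add up to at least $\theta(3T/4-k)\ge\theta T/4$. So some sign and some fixed $z$ give regret at least $\theta T/8$. ∎

**Proof of Proposition 2.** The agent begins in a state Start, which pays $1/2$. Action 0 stays there, and action 1 leads to an absorbing state Out. In instance 0, the mentor is the coin $0$ and Out pays 0. In instance 1, the mentor is the coin $10/T$ and Out pays 1.

Let $f$ be the fraction of steps spent in Out. The second mentor spends at most $T/10$ steps in Start in expectation. So the regrets are $\frac T2\mathbb E_0f$ and at least $\frac T2(0.9-\mathbb E_1f)$. Couple the agent's two runs until an answer equals 1. This happens with probability at most $(10/T)(T/100)=0.1$, so $\mathbb E_1f\le\mathbb E_0f+0.1$. The regrets therefore add up to at least $0.4T$. ∎

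## Appendix B. Reduction Proofs

### B.1 Proof Notation

1. Let $K=1/\sigma$, $\ell=\ln(16+T/K^2)$, $R=6\ell^{1/3}$, and $J=\lceil4KR\rceil$. Thus $B=K\ell/\ln\ell$.
2. Let $\psi$ be the even convex function with $\psi(0)=\psi'(0)=0$ and
$$\psi''(v)=\frac{\mathbf 1(|v|\le RT/K)}{|v|+K}.$$
3. For a probability measure $\nu$ on $[0,T]$, let $z_j=\min\{z:\nu([0,z])\ge j/J\}$ for $1\le j\le J$.
4. Define the potential $F_\nu:[0,T]\to[0,\infty)$ by
$$
F_\nu(y)=\frac KTy^2+\frac{96K}{\ln\ell}\int\psi(y-z)\,\nu(dz)+10R\sum_{j=1}^{J-1}\int_0^1\big|y-(1-\alpha)z_j-\alpha z_{j+1}\big|\,d\alpha .
$$
5. Let $A=2K+192K\ell/\ln\ell+40KR^2$. Since $\ell^{2/3}=O(\ell/\ln\ell)$, we have $K\le A\le CB$.
6. Let $V_t(s)$ be the mentor's expected reward on steps $t,\dots,T$ starting from $s$, with $V_{T+1}=0$. Let $\nu_t$ be the law of $V_t(s)$ for $s\sim\beta$, and write $F_t=F_{\nu_t}$.

### B.2 Proof

Lemma 8 shows that the potential changes slowly. Lemma 9 is the main step: it shows that the potential pays for absolute deviations. Lemma 10 bounds the value lost on one time step.

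**Lemma 8.** *The function $F_\nu$ is $A$-Lipschitz. If $\nu$ and $\nu'$ are the laws of random variables that always differ by at most 1, then $|F_\nu-F_{\nu'}|\le A$.*

*Proof.* We have $|\psi'|\le\ln(1+RT/K^2)\le\ln R+\ell\le2\ell$, because $\ell\ge\ln16$. Also $J-1\le4KR$. So the three terms of $A$ bound the slopes of the three terms of $F_\nu$. For the second claim, apply the given coupling to the second term. For the third term, note that each quantile $z_j$ moves by at most 1. ∎

**Lemma 9.** *Let $Y$ have law at most $K\nu$. Let $x=\mathbb EY$ and $D=\mathbb E|Y-x|$. Then*
$$
\mathbb EF_\nu(Y)-F_\nu(x)\ge D-K.
$$

*Proof.* Each of the three terms of $F_\nu$ is convex, so each has a nonnegative Jensen gap. The claim is therefore trivial if $D\le K$. If $D\ge T/K$, the first term has gap $(K/T)\mathrm{Var}(Y)\ge KD^2/T\ge D$. So assume $K<D<T/K$, and write $h=|Y-x|$.

We will use Taylor's formula in the following form. Suppose a convex function has second derivative at least $\kappa(v)\ge0$ at almost every point of $[0,T]$, where $v$ is that point's distance from $x$. Then its Jensen gap is at least
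$$
\mathbb E\int_0^h(h-v)\kappa(v)\,dv.\tag{2}
$$

**Case 1:** $\mathbb E[h\,\mathbf 1(h>RD)]\ge D/8$. By Markov's inequality, $\Pr[h\le2D]\ge1/2$, so $\nu([x-2D,x+2D])\ge1/(2K)$. Take $z$ in this interval and $y$ with $v=|y-x|\le RD/2$. Then
$$|y-z|\le v+2D\le RD\le RT/K.$$
Since $K<D$, this gives $\psi''(y-z)\ge1/(v+3D)$. For the second term of $F_\nu$, we may therefore take
$$
\kappa(v)=\frac{48}{(v+3D)\ln\ell}\quad\text{for }v\le RD/2,
$$
and $\kappa=0$ beyond that. When $h>RD$, the integral in (2) is at least
$$
\frac h2\cdot\frac{48}{\ln\ell}\cdot\ln(1+R/6)\ge8h,
$$
because $\ln(1+R/6)\ge\frac13\ln\ell$. So the gap is at least $8\cdot D/8=D$.

**Case 2:** $\mathbb E[h\,\mathbf 1(h>RD)]<D/8$. We have $\mathbb E(Y-x)_+=D/2$. Deviations below $D/8$ contribute at most $D/8$ to this, and so do deviations above $RD$. Hence
$$\Pr[D/8\le Y-x\le RD]\ge\frac1{4R}.$$
It follows that $\nu([x+D/8,x+RD])\ge1/J$, so this interval contains some $z_j$. By symmetry, so does $[x-RD,x-D/8]$.

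Thus $[x-D/8,x+D/8]$ is covered by intervals $[z_j,z_{j+1}]$ of length at most $2RD$. If $z_j<z_{j+1}$, the $j$th integral in the third term has second derivative $2/(z_{j+1}-z_j)$ on its interval. For the third term, we may therefore take $\kappa(v)=10/D$ for $v\le D/8$, and $\kappa=0$ beyond that. The integral in (2) is then at least $\frac54(h-D/8)$ for every $h\ge0$. So the gap is at least $\frac54\cdot\frac78D\ge D$. ∎

Now let
$$
Y_t=V_{t+1}(s_{t+1}),\qquad x_t=\mathbb E[Y_t\mid\mathcal F_t],\qquad D_t=\mathbb E\big[\,|Y_t-x_t|\ \big|\ \mathcal F_t\big].
$$

**Lemma 10.** $|V_t(s_t)-r(s_t,\pi_t)-x_t|\le uD_t+Te_t$.

*Proof.* The function $U(p)=\int V_{t+1}\,dP(s_t,p)$ is affine, and $x_t=U(p_t)$. Bellman's equation gives $V_t(s_t)-r(s_t,\pi_t)=U(\pi_t)$. Since $V_{t+1}$ takes values in $[0,T]$, we have $|U(\pi_t)-U(\bar p_t)|\le Te_t$. Also,
$$
\begin{aligned}
|U(\bar p_t)-U(p_t)|&\le u\min(p_t,1-p_t)\,|U(1)-U(0)|\\
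&\le u\big(p_t|U(1)-x_t|+(1-p_t)|U(0)-x_t|\big)\le uD_t,
\end{aligned}
$$
where the last step is Jensen's inequality. ∎

**Proof of Theorem 3.** Let $\mathcal E=\mathbb E\sum_te_t$ and $\mathcal D=\mathbb E\sum_tD_t$. We prove the bound with $6uAT$ as its first term. Since $\mathrm{Reg}\le T$, we may assume $uA\le1/2$.

The MDP and the mentor do not depend on time. So $V_t-V_{t+1}$ is the expected reward of one additional step, and it lies in $[0,1]$. Lemma 8 gives $|F_t-F_{t+1}|\le A$.

Given $\mathcal F_t$, the next state has law $P(s_t,p_t)\le K\beta$. Hence $Y_t$ has conditional law at most $K\nu_{t+1}$, and
$$
\begin{aligned}
\mathbb E[F_{t+1}(Y_t)\mid\mathcal F_t]&\ge F_{t+1}(x_t)+D_t-K&&\text{(Lemma 9)}\\
&\ge F_t(V_t(s_t))-A(2+uD_t+Te_t)+D_t-K.&&\text{(Lemmas 8 and 10)}
\end{aligned}
$$
Take expectations and sum over $t$. The potentials telescope. Since $F_1\ge0$ and $F_{T+1}(Y_T)=F_{\delta_0}(0)=0$, we obtain
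$$
(1-uA)\mathcal D\le3AT+AT\mathcal E,\qquad\text{and so}\qquad u\mathcal D\le6uAT+T\mathcal E.
$$
Finally, telescoping the values and applying Lemma 10 gives
$$
\mathrm{Reg}=\mathbb E\sum_t\big(V_t(s_t)-x_t-r(s_t,p_t)\big)\le u\mathcal D+T\mathcal E+\mathbb E\sum_t|p_t-\pi_t|.
$$
Combining the last two displays proves the theorem. ∎

## Appendix C. Coin and Linear Mentor Proofs

**Proof of Theorem 4, part 1.** Copy the mentor for $k$ steps. Then play the coin $\hat p$, defined as the mean answer clipped to $[1/3,2/3]$. The first $k$ steps have the same law as the mentor's, so the regret is the expected regret of the remaining steps from $s_{k+1}$.

Condition on the first $k$ steps, and apply Theorem 3 with $\bar p_t=\pi^m$ and $u=3|\hat p-\pi^m|$. The conditional regret is at most $CBT|\hat p-\pi^m|$. Finally, $\mathbb E|\hat p-\pi^m|\le1/(2\sqrt k)$. ∎

**Proof of Theorem 4, part 2.** We build a counter that moves only after a run of equal actions.

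*Parameters.* Let
$$W=\big\lfloor\min\{1/(12\sigma),\sqrt{T/200}\}\big\rfloor\ge6.$$
Let $m\ge1$ be the largest integer with $m(2m)^m\le T/(100W^2)$, and let $\theta=2/(mW)\le1/3$.

We claim that $mW\ge c\min\{\sqrt T,B\}$. This is immediate if the minimum defining $W$ is its second term. Otherwise $1/(24\sigma)\le W\le1/\sigma$, and the maximality of $m$ gives $\sigma^2T<100(m+1)(2m+2)^{m+1}$. Then $\ln(16+\sigma^2T)\le Cm\ln(m+2)$. Since $x/\ln x$ increases for $x\ge e$, we get $\sigma B\le Cm$, which proves the claim.

*States.* Choose disjoint intervals in $[0,1]$ of two kinds:

- a *level* $w$ of length $1/(4W+2)$ for each $w\in\{-W,\dots,W\}$;
- a *rung* $(w,b,i)$ of length $1/(m(8W+4))$ for each $|w|<W$, $b\in\{-1,1\}$, and $1\le i<m$.

Each kind has total length at most $1/2$. Moving to an interval means moving to a uniform point in it. The process starts in level 0, and unused points lead to level 0. Levels $\pm W$ are absorbing.

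*Transitions.* Give action $a$ the sign $2a-1$. Identify $(w,b,0)$ with level $w$, and $(w,b,m)$ with level $w+b$. From $(w,b,i)$ with $|w|<W$ and $i<m$, an action of sign $b$ moves to $(w,b,i+1)$ with probability $1/m$. In all other cases the process moves to level $w$. Every transition density is at most $8W+4\le1/\sigma$, so the MDP is $\sigma$-smooth.

In instance $\pm$, the mentor is the coin $(1\pm\theta)/2$. The reward is 1 in level $\pm W$ and 0 elsewhere.

*The mentor's reward.* By symmetry, consider $p=(1+\theta)/2$. An excursion from a nonabsorbing level $w$ reaches a level again within $m$ steps. It ends at $w+1$ with probability $(p/m)^m\ge(2m)^{-m}$, and at $w-1$ with probability $((1-p)/m)^m$. The changes of level thus form a random walk with odds
$$\rho=\big(p/(1-p)\big)^m\ge e^{2\theta m}.$$
By the gambler's ruin formulas, the walk is absorbed at $W$ with probability
$$\frac{\rho^W}{1+\rho^W}\ge\frac{e^4}{1+e^4}>0.98.$$
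Its expected number of moves is $W\tanh(Wx)/\tanh x\le W^2$, where $x=\frac12\ln\rho$. So the expected absorption time is at most $W^2m(2m)^m\le T/100$. The mentor therefore earns at least $0.97T$.

*The agent's reward.* Suppose $Q\le(mW)^2/600$. By Lemma 7, the two history laws are within total variation distance $0.1$. Let $f_\pm$ be the fraction of steps spent in level $\pm W$. Since $f_++f_-\le1$, we have $\mathbb E_+f_++\mathbb E_-f_-\le1.1$. So in one instance the agent earns at most $0.55T$, and its regret is at least $0.42T$. ∎

**Proof of Theorem 5.** We use a standard rule: query when the confidence interval is wide (compare Li et al., 2008). Write $\phi_t=\phi(s_t)$, and let
$$
M_t=I+\sum_{i<t:\,q_i=1}\phi_i\phi_i^\top,\qquad
\hat w_t=M_t^{-1}\sum_{i<t:\,q_i=1}y_i\phi_i,\qquad
\rho=1+\tfrac12\sqrt{(d+4)\ln(1+T)}.
$$
Query if $\rho\|\phi_t\|_{M_t^{-1}}>\zeta$. Otherwise let $p_t$ be $\langle\hat w_t,\phi_t\rangle$ clipped to $[\gamma,1-\gamma]$.

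Each query multiplies $\det M_t$ by more than $1+\zeta^2/\rho^2$, and $\det M_{T+1}\le(1+T)^d$. Hence $Q\le2d\rho^2\zeta^{-2}\ln(1+T)$.

The noise in the answers is $\frac12$-sub-Gaussian. Theorem 2 of Abbasi-Yadkori et al. (2011) then states that, with probability at least $1-\delta$,
$$
\|\hat w_t-w\|_{M_t}\le1+\tfrac12\sqrt{\ln\det M_t+2\ln(1/\delta)}\quad\text{for all }t.
$$
For $\delta=T^{-2}$, the right side is at most $\rho$. On this event, Cauchy–Schwarz gives $|p_t-\pi_t|\le\zeta$ for all $t$.

Set $\bar p_t=\pi_t$ if $|p_t-\pi_t|\le\zeta$, and $\bar p_t=p_t$ otherwise. Theorem 3 applies with $u=\zeta/\gamma$, $\mathbb E\sum_te_t\le1/T$, and $\mathbb E\sum_t|p_t-\pi_t|\le\zeta T+1/T$. ∎

## Appendix D. Proofs for General Policy Classes

### D.1 Proof Notation

1. Let $H=2\ln|\tilde\Pi|+1/\sigma$. A $[0,1]$-valued class of pseudo-dimension $d$ has an $L^1(\beta)$ cover of radius $\alpha$ and size at most $e(d+1)(2e/\alpha)^d$ (Haussler, 1995). Thus $H=O(d\log T+1/\sigma)$.
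2. Step $t$ is *accurate* if $|g_t-\pi_t|\le3\zeta$. Let $M$ be the number of inaccurate steps.
3. A completed batch is *faithful* if its mean answer is within $\zeta$ of the mean of $\pi_t$ over the batch.

The assumed lower bound on $\zeta$ ensures that $\lambda\le1$.

### D.2 Proof

**Lemma 11.** $\mathbb EM\le H\zeta/\varepsilon$.

*Proof.* Let $\tilde\pi\in\tilde\Pi$ be within $1/T$ of $\pi^m$ in $L^1(\beta)$. Square loss on $[0,1]$ is $\frac12$-exp-concave. The exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Section 3.3) therefore gives, on every run,
$$
\sum_{t:\,\xi_t=1}\big[(f_t-y_t)^2-(\tilde\pi(s_t)-y_t)^2\big]\le2\ln|\tilde\Pi|.
$$
The bit $\xi_t$ is independent of $s_t$ and the past, and $y_t$ has conditional mean $\pi_t$. Taking expectations,
$$
\lambda\,\mathbb E\sum_t\big[(f_t-\pi_t)^2-(\tilde\pi(s_t)-\pi_t)^2\big]\le2\ln|\tilde\Pi|.
$$
Smoothness gives $\mathbb E(\tilde\pi(s_t)-\pi_t)^2\le1/(\sigma T)$, so $\mathbb E\sum_t(f_t-\pi_t)^2\le H/\lambda$.

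If $|f_t-\pi_t|\le\zeta$, then $|g_t-f_t|\le2\zeta$ and step $t$ is accurate. Hence $\mathbb EM\le H/(\lambda\zeta^2)=H\zeta/\varepsilon$. ∎

**Lemma 12.** *With probability at least $1-2T^{-3}$, every completed batch is faithful.*

*Proof.* Fix $j$, and let $I_t$ indicate that step $t$ belongs to a batch whose first step is $j$. Then $I_t$ is $\mathcal F_t$-measurable and $\sum_tI_t\le m$. Let $Z=\sum_{t:I_t=1}(y_t-\pi_t)$. Applying Hoeffding's lemma conditionally on each step gives
$$\mathbb E\exp\Big(\eta Z-\frac{\eta^2}{8}\sum_tI_t\Big)\le1.$$
Taking $\eta=\pm4\zeta$ yields $\Pr[|Z|>m\zeta]\le2e^{-2m\zeta^2}\le2T^{-4}$. Now take a union bound over $j$. ∎

**Proof of Theorem 6.** *Regret.* Let $u=6\zeta/\gamma$. We define $\bar p_t$ in four cases, each determined by $\mathcal F_t$.

1. *The agent queries.* Then $p_t=\pi_t$. Take $\bar p_t=\pi_t$, so $e_t=0$.

2. *It does not query, and the step is accurate.* Then $p_t=g_t$. Take $\bar p_t=\pi_t$, so $e_t=0$. If $g_t\in[\gamma,1-\gamma]$, then $\bar p_t$ is $u$-close to $p_t$ by accuracy. If $g_t\in\{0,1\}$, then separation and $3\zeta<\gamma$ force $\pi_t=g_t$.

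3. *It does not query, the step is inaccurate, and the batch that certified its bucket was faithful.* Let $p^*$ be the mean of $\pi^m$ over the states of that batch. Then $|p^*-g_t|\le6\zeta<\gamma$.
   - If $g_t\in[\gamma,1-\gamma]$, take $\bar p_t=p^*$, which is $u$-close to $p_t=g_t$.
   - If $g_t\in\{0,1\}$, separation implies that $\pi^m(s')=g_t$ for some state $s'$ of the batch. Take $\bar p_t=g_t$.

   In both subcases, $\bar p_t$ is an average of values $\pi^m(s')$ with $\|s_t-s'\|\le\varepsilon$. Since $P(s_t,\cdot)$ is affine, local generalization and the triangle inequality give $e_t\le L\varepsilon$.

4. *Otherwise,* take $\bar p_t=p_t$ and use $e_t\le1$. This case requires an unfaithful batch.

By Lemmas 11 and 12,
$$
\mathbb E\sum_te_t\le LH\zeta+2T^{-2},\qquad
\mathbb E\sum_t|p_t-\pi_t|\le3\zeta T+H\zeta/\varepsilon.
$$
Since $1/\varepsilon\le T$, Theorem 3 gives $\mathrm{Reg}=O(\zeta T[B/\gamma+(L+1)H])$.

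*Queries.* The expected number of steps with $\xi_t=1$ is $\lambda T=T^{n/(n+1)}\zeta^{-3}$. Every other query belongs to a batch. Unfaithful batches contribute at most $2T^{-2}$ queries in expectation.

Consider a faithful batch that is discarded from a bucket with grid point $g$. The mean of $|\pi_t-g|$ over this batch exceeds $4\zeta$. So more than a $\zeta$ fraction of its steps are inaccurate. All such batches together contain at most $M/\zeta$ steps, which is at most $H/\varepsilon\le HT^{n/(n+1)}$ in expectation.

Finally, each bucket has at most one batch that is not discarded. The trajectory meets at most $(2+\sqrt n\,\mathrm{diam}(\boldsymbol s)/\varepsilon)^n$ cubes. In expectation, these batches therefore contain at most
$$
m|G|\,\mathbb E\big(2+\sqrt n\,\mathrm{diam}(\boldsymbol s)/\varepsilon\big)^n
=O\Big(T^{\frac n{n+1}}\zeta^{-3}\big(1+\mathbb E\,\mathrm{diam}(\boldsymbol s)^n\big)\log T\Big)
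$$
steps. Adding the contributions proves the query bound. ∎
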